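\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Semi-Federated Learning: A Short Proof of the Optimality Gap by Batch Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semi-federated learning (SemiFL) updates a model with a weighted average of two gradients, one aggregated over the air from the devices and one computed at the base station (BS).
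Zheng \emph{et al.} bounded its optimality gap by estimating three error vectors separately.
We give a short, self-contained proof of their bound.
We pool the samples of the devices and the BS into one batch, so that a single two-term identity replaces both sampling estimates.
We bound the channel error through the normalized gradients, whose total energy is known in advance.
The argument needs no auxiliary lemma.
It also gives smaller constants and admits a wider range of the gradient growth coefficient.
Finally, we show that the wider range is needed to accommodate Gaussian receiver noise, and that the bound is false if the coefficient is left unrestricted.
\end{abstract}

\begin{IEEEkeywords}
Semi-federated learning, over-the-air computation, convergence analysis, optimality gap.
\end{IEEEkeywords}

\section{Introduction}
In wireless federated learning (FL), devices compute gradients on their own data and a base station (BS) averages them, often by over-the-air computation~\cite{Zhu2020}.
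Semi-federated learning (SemiFL), proposed by Zheng \emph{et al.}~\cite{Zheng2023}, also lets the BS perform centralized learning (CL) on uploaded samples.
The main result of that work~\cite[Theorem~1]{Zheng2023} bounds the optimality gap in terms of the batch sizes, transmit coefficients, and receive beamformers.
Its proof takes two lemmas and three appendices, which treat an FL sampling error, a CL sampling error, and a channel error one at a time.
This suggests a question: \textit{does the hybrid architecture require a hybrid proof}?

In earlier work, the passage from a gradient error to an optimality gap is well understood.
It combines smoothness with the Polyak--\L ojasiewicz (PL) inequality~\cite{Polyak1963,Karimi2016}, as in Friedlander and Schmidt~\cite[Lemma~2.1]{Friedlander2012} and Ajalloeian and Stich~\cite[Theorem~6]{Ajalloeian2020}.
These results take the size of the error as an input.
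To estimate it, Friedlander and Schmidt compare a batch with its complement~\cite[Sec.~3]{Friedlander2012}.
Liu \emph{et al.}~\cite{Liu2021} carry this analysis over to wireless FL with aligned transmitters, separating a device selection error from a communication error.
The proof in~\cite{Zheng2023} builds on these two papers.
Later studies of SemiFL analyze different protocols, with retransmissions~\cite{Zheng2024} or with split learning and unbiased gradients~\cite{Zheng2025}.
We know of no other proof of~\cite[Theorem~1]{Zheng2023}.

A proof has to deal with two difficulties.
First, the batches are not uniform samples of the dataset, so their gradients may be biased.
Second, the transmitters need not be aligned, so the channel adds a bias that depends on the gradients themselves.

\subsection{Contributions and Organization}
Our contributions are the following.
\begin{itemize}
\item We prove~\cite[Theorem~1]{Zheng2023} directly from its assumptions. The combining weights of SemiFL make the undistorted update an ordinary mean over one batch, so the FL and CL sampling errors never have to be introduced. The normalization fixes the energy of the transmitted gradients, so their global mean never has to be estimated.
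\item The same calculation gives smaller constants and a wider range of the growth coefficient $\xi_2$. It also recovers the comparison with FL and CL in~\cite[Theorem~2]{Zheng2023}.
\item We show that receiver noise forces $\xi_2\ge1$, which the wider range allows, and that some upper limit on $\xi_2$ is necessary.
\end{itemize}
The tools are classical.
The descent step is that of~\cite{Friedlander2012}, and the separation of sampling from communication follows~\cite{Liu2021}.
The two-term identity is Stewart's theorem from plane geometry.
We use it as a vector form of the subset-mean inequalities of Samuelson~\cite{Samuelson1968} and of Mallows and Richter~\cite{Mallows1969}.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:analysis} states the bound.
Section~\ref{sec:range} examines the range of $\xi_2$, and Section~\ref{sec:conclusion} concludes.
The entire proof of the main theorem is Appendix~\ref{app:main}.

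\emph{Notations}: We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $(\cdot)^{\rm T}$ and $(\cdot)^{\rm H}$ for the transpose and the conjugate transpose.
We set $0^0=1$ and read $(1-\rho^T)/(1-\rho)$ as $T$ when $\rho=1$.

\section{System Model}
\label{sec:model}
We use the model of~\cite{Zheng2023}, in which $K$ devices and a BS train a model $\bw\in\mathbb R^Q$ for $T$ rounds.

\subsection{SemiFL Framework}
The dataset $\cD$ has $N$ samples with differentiable losses $f_n$, and the objective is
\begin{equation}
F(\bw)=\frac1N\sum\nolimits_{n\in\cD}f_n(\bw).
\end{equation}
Let $\bg_{t,n}=\nabla f_n(\bw_t)$, where $\bw_t$ is the model in round $t$.
In that round, device $k$ averages these gradients over $N_{f,k}$ of its retained samples and obtains $\bg^f_{t,k}$.
The BS averages them over $N_c=\sum_kN_{c,k}$ uploaded samples and obtains $\bg^c_t$, where $N_{c,k}$ is the number of samples that device $k$ uploads per round.
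As in the analysis of~\cite[Appendix~B]{Zheng2023}, the samples at the BS are treated as members of $\cD$, and their privacy preprocessing is not modeled.

Put $N_f=\sum_kN_{f,k}$ and $B=N_f+N_c$.
A sample is either retained or uploaded, never both.
Round $t$ therefore uses a set $\cS_t\subseteq\cD$ of $B$ distinct samples, which we call the \emph{pooled batch}, and
\begin{equation}
\label{eq:pool}
\sum\nolimits_kN_{f,k}\bg^f_{t,k}+N_c\bg^c_t=\sum\nolimits_{n\in\cS_t}\bg_{t,n}.
\end{equation}
No distribution is assumed for $\cS_t$.
In~\cite{Zheng2023} one has $N=TB$, but we allow any $N\ge B$.
With $\hat\bg^f_t$ denoting the gradient received over the air, the update is
\begin{equation}
\label{eq:update}
\bw_{t+1}=\bw_t-\eta\hat\bg_t,\qquad
\hat\bg_t=\frac{N_f\hat\bg^f_t+N_c\bg^c_t}{B}.
\end{equation}

\subsection{Over-the-Air Aggregation}
Let $\bar g_t$ and $\bar\sigma_t^2$ be the empirical mean and variance of the $KQ$ entries of $\bg^f_{t,1},\dots,\bg^f_{t,K}$.
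The normalized gradients $\tilde\bg_{t,k}$ are defined by
\begin{equation}
\label{eq:norm}
\bg^f_{t,k}=\bar g_t\mathbf 1+\bar\sigma_t\tilde\bg_{t,k},
\end{equation}
with $\tilde\bg_{t,k}=\mathbf 0$ if $\bar\sigma_t=0$.
By the definition of the variance,
\begin{equation}
\label{eq:energy}
\sum_k\|\tilde\bg_{t,k}\|^2\le KQ,\qquad
Q\bar\sigma_t^2\le\frac1K\sum_k\|\bg^f_{t,k}\|^2.
\end{equation}
The first relation is an equality whenever $\bar\sigma_t>0$.

Device $k$ has the effective gain $c_{t,k}=p_{t,f,k}\bb_t^{\rm H}\mathbf h_{t,k}$, where $p_{t,f,k}$ is its transmit coefficient, $\mathbf h_{t,k}$ is its channel, and $\bb_t$ is the aggregation beamformer.
After canceling the data signals and undoing the normalization, the BS holds
\begin{equation}
\label{eq:air}
\hat\bg^f_t=\bar g_t\mathbf 1+\bar\sigma_t\operatorname{Re}\Big\{\sum_k\frac{N_{f,k}}{N_f}c_{t,k}\tilde\bg_{t,k}+\bz_t\Big\}.
\end{equation}
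The noise $\bz_t\sim\mathcal{CN}(\mathbf 0,\sigma^2\|\bb_t\|^2\mathbf I_Q)$ is independent of $\bw_t$ and of the batches of round $t$.
The real part makes explicit the requirement $\hat\bg^f_t\in\mathbb R^Q$ of~\cite{Zheng2023}; our estimate of the channel error holds with or without it.
As in~\cite{Zheng2023}, the channels and transceivers are parameters of the bound and are held fixed in all expectations.

\section{Convergence Analysis}
\label{sec:analysis}
The three assumptions below are those of~\cite{Zheng2023}.

\begin{assumption}[Strong convexity]
\label{as:convex}
There is $\mu>0$ such that, for all $\bw$ and $\bw'$,
\[
F(\bw)\ge F(\bw')+\nabla F(\bw')^{\rm T}(\bw-\bw')+\tfrac\mu2\|\bw-\bw'\|^2.
\]
\end{assumption}

\begin{assumption}[Smoothness]
\label{as:smooth}
There is $L>0$ such that, for all $\bw$ and $\bw'$,
\[
F(\bw)\le F(\bw')+\nabla F(\bw')^{\rm T}(\bw-\bw')+\tfrac L2\|\bw-\bw'\|^2.
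\]
\end{assumption}

\begin{assumption}[Gradient bounds]
\label{as:grad}
There are $G^2\ge0$, $\xi_1\ge0$, and $\xi_2>0$ such that, for all $t$, $k$, and $n\in\cD$,
\[
\E\|\bg^f_{t,k}\|^2\le G^2,\qquad
\|\bg_{t,n}\|^2\le\xi_1+\xi_2\|\nabla F(\bw_t)\|^2.
\]
\end{assumption}

The first two assumptions imply $\mu\le L$.
Let $\bw^*$ minimize $F$, and let $\Delta_t=\E[F(\bw_t)-F(\bw^*)]$, with $\Delta_1$ finite.
The constants of~\cite[Theorem~1]{Zheng2023} are
\begin{gather}
\rho_1=1-\frac\mu L+\frac{4\kappa\mu\xi_2}{L},\qquad
\rho_2=\frac{2\kappa\xi_1}{L},\\
\varphi_t=\frac{G^2}{LB^2}\Big(4K\sum_kN_{f,k}^2|1-c_{t,k}|^2+N_f^2\sigma^2\|\bb_t\|^2\Big),
\end{gather}
where $\kappa=[N_f(N-N_f)+N_c(N-N_c)]/B^2$.
The proof produces instead the constants
\begin{gather}
r=\frac{N-B}{B},\qquad \gamma=1-2r(\xi_2-1),\\
\lambda=\max\{0,\,1-\gamma\mu/L\},\\
D_t=\frac1{B^2}\Big(K\sum_kN_{f,k}^2|1-c_{t,k}|^2+N_f^2\sigma^2\|\bb_t\|^2\Big).
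\end{gather}
The two families are related by
\begin{equation}
\label{eq:kappa}
\kappa=r+2N_fN_c/B^2\ge r.
\end{equation}

\begin{theorem}[Optimality gap]
\label{thm:main}
Let Assumptions~\ref{as:convex}--\ref{as:grad} hold, let $\eta=1/L$, and let
\begin{equation}
\label{eq:range}
2r(\xi_2-1)\le1.
\end{equation}
Then
\begin{align}
\Delta_{T+1}&\le\lambda^T\Delta_1+\sum_{t=1}^T\lambda^{T-t}\,\frac{r\xi_1+G^2D_t}{L}\label{eq:new}\\
&\le\rho_1^T\Delta_1+\rho_2\frac{1-\rho_1^T}{1-\rho_1}+\sum_{t=1}^T\rho_1^{T-t}\varphi_t.\label{eq:old}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}[The original theorem is covered in full]
The bound~\eqref{eq:old} is exactly that of~\cite[Theorem~1]{Zheng2023}.
It is proved there for $4\kappa\xi_2\le1$, a condition that is given in~\cite[Remark~1]{Zheng2023} rather than in the statement.
By~\eqref{eq:kappa}, this condition implies $2r\xi_2\le1/2$ and hence~\eqref{eq:range}.
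Proposition~\ref{prop:false} below shows that the statement cannot be read as holding for every $\xi_2$.
\end{remark}

\begin{remark}[What has been removed]
The proof in~\cite{Zheng2023} writes each of two sampling errors as a reweighted sum of $N$ gradients, applies the Cauchy--Schwarz inequality to each, and recombines them.
Here all of this is replaced by the single line~\eqref{eq:stewart}.
For the channel error, that proof expands in the unnormalized entries, splits off $\bar g_t$, and bounds $\bar g_t$ separately.
Here $\bar g_t$ cancels, and~\eqref{eq:energy} gives the result with $K$ in place of $4K$.
The triangle-inequality estimate of~\cite[Sec.~3.1]{Friedlander2012} could also be applied to the pooled batch, and it gives a smaller coefficient of $\xi_1$ for large $r$.
For $N\ge2B$, however, it would confine the argument to $\xi_2\le1/2$.
\end{remark}

The same calculation yields~\cite[Theorem~2]{Zheng2023}.
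For $s\ge0$ and a nonnegative sequence $\beta=(\beta_t)$, put $\rho(s)=1-\mu/L+s\mu\xi_2/L$ and
\[
\Psi(s,\beta)=\rho(s)^T\Delta_1+\sum_{t=1}^T\rho(s)^{T-t}\Big(\frac{s\xi_1}{2L}+\beta_t\Big).
\]
Thus the right-hand side of~\eqref{eq:old} is $\Psi(4\kappa,\varphi)$.
Let $\tilde\varphi_t$ be $\varphi_t$ with $N_{f,k}$ replaced by $N_{f,k}+N_{c,k}$ and $N_f$ replaced by $B$.

\begin{corollary}[Comparison with FL and CL]
\label{cor:compare}
Under the hypotheses of Theorem~\ref{thm:main}, processing all $B$ samples on the devices gives $\Delta_{T+1}\le\Psi(8r,\tilde\varphi)$, and processing them all at the BS gives $\Delta_{T+1}\le\Psi(r,0)$.
If $N\ge2B$, the three upper bounds satisfy
\[
\Psi(r,0)\le\Psi(4\kappa,\varphi)\le\Psi(8r,\tilde\varphi).
\]
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:compare}.
\end{IEEEproof}

\section{Range of the Growth Coefficient}
\label{sec:range}
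This section is not used in the proof of Theorem~\ref{thm:main}.
We first show that~\eqref{eq:range} cannot simply be deleted.

\begin{proposition}[An upper limit is necessary]
\label{prop:false}
There is an instance with $N=TB$, $\eta=1/L$, $\sigma>0$, and convex quadratic losses that satisfies Assumptions~\ref{as:convex}--\ref{as:grad} and in which $\Delta_{T+1}$ exceeds the right-hand side of~\eqref{eq:old}.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:false}.
\end{IEEEproof}

The next statement adapts the known conflict between bounded gradients and strong convexity; see Nguyen \emph{et al.}~\cite{Nguyen2018}.

\begin{proposition}[Noise imposes a lower limit]
\label{prop:noise}
Suppose that $T\ge2$, that $\sigma\|\bb_1\|>0$, and that $\bar\sigma_1>0$ with positive probability.
Then, for $\eta=1/L$, Assumptions~\ref{as:convex} and~\ref{as:grad} imply $\xi_2\ge1$.
\end{proposition}
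\begin{IEEEproof}
See Appendix~\ref{app:noise}.
\end{IEEEproof}

When $N=TB$ and $T\ge2$, we have $\kappa\ge r\ge1$.
The condition $4\kappa\xi_2\le1$ then excludes every system in Proposition~\ref{prop:noise}, whereas~\eqref{eq:range} does not.
For example, let $f_n(\bw)=\frac12\|\bw-\ba_n\|^2$, and let $\bar\ba$ be the mean of the $\ba_n$.
Then $\mu=L=1$ and $\bg_{t,n}=\nabla F(\bw_t)+\bar\ba-\ba_n$.
By Young's inequality, we may take
\[
\xi_1=(1+4r)\max_n\|\ba_n-\bar\ba\|^2,\qquad \xi_2=1+\frac1{4r}.
\]
The iterates have finite second moments, so a finite $G$ exists for the $T$ rounds.
In this example~\eqref{eq:new} holds with $\lambda=1/2$, while $\rho_1>4$.

\section{Conclusion}
\label{sec:conclusion}
For the purpose of bounding its optimality gap, SemiFL is gradient descent on one batch with an additive channel error.
A two-term identity controls the batch, and the energy of the normalized gradients controls the channel.
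These two facts prove the bound of Zheng \emph{et al.}, with smaller constants and on a range of $\xi_2$ that is compatible with Gaussian noise.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Fix $t$.
Put $\bd=\nabla F(\bw_t)$, $M=\xi_1+\xi_2\|\bd\|^2$, and $\delta_t=F(\bw_t)-F(\bw^*)\ge0$.

\emph{Pooled batch.}
Write the mean of $\bg_{t,n}$ over the $rB$ samples outside $\cS_t$ as $\bd-\bv$, with $\bv=\mathbf 0$ if $r=0$.
The mean over $\cD$ is $\bd$, so the mean over $\cS_t$ is $\bd+r\bv$.
Both vectors lie in the ball $\|\cdot\|^2\le M$, because every $\bg_{t,n}$ does.
Expanding the squares shows that
\begin{equation}
\label{eq:stewart}
\|\bd\|^2+r\|\bv\|^2=\frac{\|\bd+r\bv\|^2+r\|\bd-\bv\|^2}{1+r}\le M.
\end{equation}

\emph{Channel.}
By~\eqref{eq:pool}--\eqref{eq:norm} and~\eqref{eq:air}, we have $\hat\bg_t=\bd+r\bv+\bu$, where
\[
\bu=\frac{\bar\sigma_t}{B}\operatorname{Re}\Big\{\sum_kN_{f,k}(c_{t,k}-1)\tilde\bg_{t,k}+N_f\bz_t\Big\}.
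\]
By the Cauchy--Schwarz inequality and~\eqref{eq:energy}, the sum over $k$ has squared norm at most $KQ\sum_kN_{f,k}^2|1-c_{t,k}|^2$.
The noise is centered, is independent of the other quantities, and has $\E\|\bz_t\|^2=Q\sigma^2\|\bb_t\|^2$.
Hence
\begin{equation}
\label{eq:channel}
\E\|\bu\|^2\le D_t\,\E[Q\bar\sigma_t^2]\le G^2D_t,
\end{equation}
where the last step uses~\eqref{eq:energy} and Assumption~\ref{as:grad}.

\emph{Descent.}
Assumption~\ref{as:smooth} with $\eta=1/L$ gives
\begin{align}
2L(\delta_{t+1}-\delta_t)&\le\|\hat\bg_t\|^2-2\bd^{\rm T}\hat\bg_t\notag\\
&=\|r\bv+\bu\|^2-\|\bd\|^2\notag\\
&\le2r^2\|\bv\|^2+2\|\bu\|^2-\|\bd\|^2\notag\\
&\le2r\xi_1+2\|\bu\|^2-\gamma\|\bd\|^2,\label{eq:descent}
\end{align}
where the last step is~\eqref{eq:stewart}.
Assumption~\ref{as:convex} gives the PL inequality
\begin{equation}
\label{eq:pl}
\delta_t\le\bd^{\rm T}(\bw_t-\bw^*)-\frac\mu2\|\bw_t-\bw^*\|^2\le\frac{\|\bd\|^2}{2\mu}.
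\end{equation}
Since $\gamma\ge0$ by~\eqref{eq:range}, we may insert~\eqref{eq:pl} into~\eqref{eq:descent}.
Taking expectations and using~\eqref{eq:channel}, we obtain
\[
\Delta_{t+1}\le\lambda\Delta_t+(r\xi_1+G^2D_t)/L.
\]
Iterating proves~\eqref{eq:new}.
Finally, $r\le\kappa$ and $\mu\le L$ give $\lambda\le\rho_1$ and $r\xi_1/L\le\rho_2$, while $G^2D_t/L\le\varphi_t$ by inspection.
This proves~\eqref{eq:old}.\hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:compare}}
\label{app:compare}
The function $\Psi$ is nondecreasing in $s$ and in each $\beta_t$.
For FL, apply Theorem~\ref{thm:main} with no uploaded samples, so that $\kappa=r$.
It gives $\Delta_{T+1}\le\Psi(4r,\tilde\varphi)\le\Psi(8r,\tilde\varphi)$.

For CL we have $\bu=\mathbf 0$.
The second line of~\eqref{eq:descent} and~\eqref{eq:stewart} then give
\[
2L(\delta_{t+1}-\delta_t)\le r\xi_1-[1-r(\xi_2-1)]\|\bd\|^2.
\]
The bracket is positive by~\eqref{eq:range}, so~\eqref{eq:pl} yields $\delta_{t+1}\le\rho(r)\delta_t+r\xi_1/(2L)$.
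Iterating and taking expectations gives $\Delta_{T+1}\le\Psi(r,0)$.

If $N\ge2B$, then $r\ge1$, and~\eqref{eq:kappa} gives $r\le\kappa\le r+\frac12\le2r$.
Since $0\le\varphi_t\le\tilde\varphi_t$, the ordering follows.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:false}}
\label{app:false}
Take $K=N_f=N_c=1$, $T=3$, and $N=6$, so that $\kappa=5/2$.
Use one receive antenna, set the channel, transmit coefficient, and beamformer to $1$, and let $0<\sigma\le1$.
For $\bw=(x,y)$ and $\mu=10^{-3}$, define
\[
f_n(\bw)=\tfrac12(a_nx^2+\mu y^2),
\]
where $a_n=6$ for the sample retained in round~1 and $a_n=0$ for the other five.
Then $F(\bw)=\frac12(x^2+\mu y^2)$, and we may take $L=1$, $\xi_1=0$, and $\xi_2=36$.
Start from $\bw_1=(1,1)$.

Apart from the noise term $\bu$, round~1 multiplies $x$ by $-2$, rounds~2 and~3 leave $x$ unchanged, and every round multiplies $y$ by $1-\mu$.
The term $\bu$ has conditional mean zero.
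Since $D_t=\sigma^2/4$ and $Q\bar\sigma_t^2\le36\|\bw_t\|^2$, the first inequality in~\eqref{eq:channel} gives $\E\|\bu\|^2\le9\,\E\|\bw_t\|^2$.
Thus $\E\|\bw_{t+1}\|^2\le13\,\E\|\bw_t\|^2$, and Assumption~\ref{as:grad} holds with $G^2=72\cdot13^3$ for every $\sigma\le1$.

Now $\E[x_4]=-2$, so $\Delta_4\ge2$ by Jensen's inequality.
On the other hand, $\rho_1=1.359$, $\rho_2=0$, $\Delta_1=0.5005$, and $\varphi_t=G^2\sigma^2/4$.
As $\sigma\to0$, the right-hand side of~\eqref{eq:old} tends to $1.359^3\cdot0.5005<1.26$.
The bound therefore fails for all sufficiently small $\sigma>0$.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:noise}}
\label{app:noise}
Suppose that $\xi_2<1$.
Neither~\eqref{eq:stewart} nor~\eqref{eq:pl} uses~\eqref{eq:range}, and at $t=2$ they give
\[
F(\bw_2)-F(\bw^*)\le\frac{\xi_1}{2\mu(1-\xi_2)}
\]
almost surely.
By strong convexity, $\bw_2$ lies almost surely in a fixed bounded set.
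However, on the event $\bar\sigma_1>0$, equations~\eqref{eq:update} and~\eqref{eq:air} show that $\bw_2$ is a nondegenerate Gaussian vector conditionally on $\bw_1$ and the batches of round~1.
This is a contradiction.\hfill$\blacksquare$

\end{document}
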